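# A Dichotomy for Dual Approximation of the Maximum Flow Problem with Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *maximum flow problem with minimum quantities (MFPMQ)*, every arc of a directed network carries either no flow or an amount between its minimum quantity and its capacity. The optimal value is NP-hard to approximate even on series-parallel graphs, so it is natural to allow the arc bounds to be violated by some factor. For every graph class closed under topological minors, and hence for every minor-closed class, we show that this factor is either arbitrarily close to one or, unless P = NP, polynomial in the number $m$ of arcs.

If the class has bounded treewidth, we compute a flow of at least the optimal value that meets all minimum quantities and exceeds the capacities by a factor of at most $1+\varepsilon$. The running time is polynomial in the encoding length and $1/\varepsilon$.

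On every other such class, it is NP-hard to find any nonzero flow, even if a feasible one is promised and both bounds may be violated by a factor of $m^{\kappa}$, where $\kappa>0$ is an absolute constant. This holds already for acyclic planar networks of maximum degree three in which all capacities are at most $m$ and all nonzero minimum quantities are equal. A violation factor of $m$ is achievable on all graphs.

**Keywords:** maximum flow problem, minimum quantities, dual approximation, treewidth, planar graphs, hardness of approximation

## 1 Introduction

Many networks contain links that cannot be operated at a low load. A sewer needs enough water to stay clear, and a carrier may refuse shipments below a certain lot size. Such a link may be left idle, but once it is used, it has to carry a *minimum quantity*. This leads to the following problem:

**Definition 1 (Maximum Flow Problem with Minimum Quantities).**
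INSTANCE: *A directed graph $G=(V,R)$ with $m$ arcs, terminals $s,t\in V$, and integers $0\le\lambda(r)\le u(r)$ for each $r\in R$.*
TASK: *Among the integral $s$-$t$-flows $f$ with $f(r)\in\{0\}\cup[\lambda(r),u(r)]$ for all $r\in R$, find one of maximum value.*

Here, an *$s$-$t$-flow* is a function $f:R\to\mathbb R_{\ge0}$ that is conserved at all vertices other than $s$ and $t$, and its *value* is the net outflow of $s$. The flows admitted in Definition 1 are called *feasible*, and OPT is their maximum value. We write $\delta^+(X)$ and $\delta^-(X)$ for the sets of arcs leaving and entering $X\subseteq V$. A function applied to a set denotes the sum over that set. Planarity, treewidth, and membership in a graph class refer to the underlying simple undirected graph.

Deciding whether $\mathrm{OPT}>0$ is already NP-hard. The reductions in [10, 18], however, rely on bounds being met exactly, whereas the bounds of a physical network have some tolerance. We ask how much tolerance makes the problem tractable, and how this depends on the topology.

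**Definition 2.** *Let $\alpha\ge1$.*

- *An **$\alpha$-dual approximation** is a polynomial time algorithm that returns an integral $s$-$t$-flow $f$ of value at least $\mathrm{OPT}$ with $f(r)\in\{0\}\cup[\lambda(r),\alpha u(r)]$ for all $r\in R$.*
- *An **$\alpha$-relaxed flow** is a real-valued $s$-$t$-flow $f$ with $f(r)\in\{0\}\cup[\lambda(r)/\alpha,\alpha u(r)]$ for all $r\in R$.*

The term dual approximation goes back to Hochbaum and Shmoys [11]. Our algorithms meet the first requirement. Our lower bound applies even to the much weaker task of finding a nonzero relaxed flow.

### 1.1 Previous Work

Haugland, Eleyat, and Hetland [10] introduced MFPMQ and proved it weakly NP-hard on series-parallel graphs. Strong NP-hardness on general graphs appears in [8]. Thielen and Westphal [18] showed that it is strongly NP-hard to achieve any positive approximation factor, and they identified two more tractable cases. On series-parallel graphs, the problem can be solved in pseudo-polynomial time. If all arcs have the same minimum quantity $\lambda$, rounding the capacities down to multiples of $\lambda$ yields a $(2-\frac1\lambda)$-approximation. (Rounding up instead yields a 2-dual approximation.)

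For the minimum cost version, an FPTAS on series-parallel graphs was stated in [12] and withdrawn in [13]. Sieber's thesis [17] surveys minimum quantity constraints and studies bicriteria algorithms that may violate them, in particular on series-parallel graphs. We claim no novelty for that graph class. Bodlaender, Cornelissen, and van der Wegen [5] showed that the case $\lambda=u$ with unary capacities is XNLP-complete, and thus W[1]-hard, when parameterized by pathwidth.

Two earlier methods are close to our algorithm. Lampis [14] rounds the entries of dynamic programs on tree decompositions geometrically. This works well for sums of nonnegative numbers, but flow conservation involves differences. Bienstock and Muñoz [3] treat general nonconvex problems of bounded treewidth with an additive error that scales with the coefficients. Such an error can exceed the entire capacity of a small arc.

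The starting point of our reduction is a list version of constraint satisfaction, related to those studied by Dinur and Safra [7] and by Barto and Kozik [2]. The idea of creating a gap for a monotone problem by perfect hashing is due to Marx [15]; see also [9].

### 1.2 Our Contribution

We prove a dichotomy for all graph classes closed under topological minors (Theorem 7). On a class of bounded treewidth, every tolerance $1+\varepsilon$ suffices. On any other such class, a tolerance of $m^{\kappa}$ does not suffice unless P = NP, while a tolerance of $m$ does. The constant $\kappa>0$ that we obtain is small, and the best exponent remains open.

The hard instances (Sections 2 and 3) lie close to both tractable cases of [18]. Like series-parallel networks, they are acyclic and planar with $s$ and $t$ on the outer face. Moreover, their minimum quantities take only two values. The difficulty is that a large tolerance defeats the usual gadgets: a sum of $\alpha$ feasible flows is $\alpha$-relaxed, so one can neither enforce exact amounts nor make two choices exclude each other. We nevertheless construct a crossing that survives the tolerance. It uses the fact that a path on which the flow can only change in small steps cannot be switched on or off halfway.

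The scheme for bounded treewidth (Section 4) overcomes the cancellation problem by approximating the net flow through *every subset* of a separator with small relative error. Polynomially many vectors suffice for this, and the error can be absorbed by a small relative change on each arc. The method applies to circulations with nonconvex arc costs, provided that each cost function can be minimized efficiently over intervals.

## 2 Hardness of Finding Closed Sets of Small Width

We begin with the problem from which we reduce. A *partitioned graph* is an undirected graph $H$ whose $N$ vertices are divided into nonempty classes $C_1,\dots,C_q$. A nonempty vertex set $Z$ is *closed* if every $x\in Z$ has a neighbor in $Z\cap C_i$ for each class $C_i$ that does not contain $x$. The *width* of $Z$ is $\max_i|Z\cap C_i|$.

**Lemma 1.** *Given a 3-CNF formula $\varphi$ with $n\ge2$ variables and an integer $k\ge1$, one can construct, in time polynomial in $|\varphi|$ and $k$, a partitioned graph with $N\le(nk)^{\mathcal O(1)}$ vertices and the following properties:*

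1. *If $\varphi$ is satisfiable, there is a closed set of width one.*
2. *If there is a closed set of width at most $k$, then $\varphi$ is satisfiable.*

*Proof.* Choose a prime $p$ with $nk^2<p\le2nk^2$. Our *unknowns* are the variables $\xi_1,\dots,\xi_n\in\{0,1\}$ of $\varphi$ and the fingerprints $h_{i,a}\in\mathbb F_p$ for $0\le i\le n$ and $a\in\mathbb F_p$. Our *constraints* are the clauses of $\varphi$ and, for all $a\in\mathbb F_p$, the equations
$$h_{0,a}=0,\qquad h_{i,a}=h_{i-1,a}+\xi_i\,a^i\quad(1\le i\le n).$$

For every set $T$ of at most four unknowns, the class $C_T$ consists of the assignments to $T$ that satisfy all constraints whose unknowns lie in $T$. Two assignments from different classes are adjacent if they agree on their common unknowns. If some $C_T$ is empty, then $\varphi$ is unsatisfiable, and we instead output two nonadjacent vertices in separate classes. The size bound is immediate.

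A satisfying assignment of $\varphi$ extends to a solution of all constraints, and the restrictions of this solution form a closed set of width one.

Conversely, let $Z$ be closed of width at most $k$, and put $Z_T:=Z\cap C_T$. Each $Z_T$ is nonempty. For $T\subseteq T'$, every member of $Z_T$ extends to a member of $Z_{T'}$, and every member of $Z_{T'}$ restricts to a member of $Z_T$. All restrictions and extensions below are taken within $Z$.

Let $\Omega_i:=\{\xi_1,\dots,\xi_i\}\cup\{h_{i,a}:a\in\mathbb F_p\}$. A string $z\in\{0,1\}^i$ gives each $v\in\Omega_i$ an intended value $v[z]$, namely $\xi_j[z]=z_j$ and $h_{i,a}[z]=\sum_{j\le i}z_ja^j$. We show by induction that, for each $i\in\{0,\dots,n\}$, there are a fingerprint $e_i$ and a map $D_i:\mathbb F_p\to\{0,1\}^i$ such that
$$\sigma(v)=v\big[D_i(\sigma(e_i))\big]\quad\text{for all }v\in\Omega_i\text{ and all }\sigma\in Z\text{ defined on }e_i\text{ and }v.\tag{1}$$

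For $i=0$, take $e_0:=h_{0,0}$. Both sides of (1) are then zero.

Now let $i\ge1$. For $\sigma\in Z$ defined on $e_{i-1}$ and $\xi_i$, put
$$z(\sigma):=\big(D_{i-1}(\sigma(e_{i-1})),\,\sigma(\xi_i)\big)\in\{0,1\}^i.$$
We claim that
$$\sigma(v)=v[z(\sigma)]\quad\text{for every }v\in\Omega_i\text{ on which }\sigma\text{ is defined}.\tag{2}$$
For $v=\xi_j$, this follows from the induction hypothesis and the definition of $z(\sigma)$. For $v=h_{i,a}$, restrict $\sigma$ to $\{e_{i-1},\xi_i,h_{i,a}\}$ and extend the result to $h_{i-1,a}$. The induction hypothesis determines the value of $h_{i-1,a}$, and the equation for $h_{i,a}$ then gives (2).

The set $S$ of all strings $z(\sigma)$ has at most $|Z_{\{e_{i-1},\xi_i\}}|\le k$ elements. Distinct strings define distinct polynomials of degree at most $n$, and two such polynomials agree in at most $n$ points. Since $p>nk^2$, there is an $a\in\mathbb F_p$ for which $z\mapsto h_{i,a}[z]$ is injective on $S$. Set $e_i:=h_{i,a}$, and choose $D_i$ such that $D_i(e_i[z])=z$ for all $z\in S$.

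To verify (1), restrict $\sigma$ to $\{e_i,v\}$ and extend the result to an assignment $\sigma'$ on $\{e_i,v,e_{i-1},\xi_i\}$. By (2), we have $\sigma(e_i)=e_i[z(\sigma')]$ and $\sigma(v)=v[z(\sigma')]$. The first equation gives $z(\sigma')=D_i(\sigma(e_i))$, so the second one is (1).

Finally, fix $\sigma\in Z_{\{e_n\}}$ and let $z:=D_n(\sigma(e_n))$. Given any clause, extend $\sigma$ to its variables. The extension satisfies the clause, and by (1) it agrees with $z$ on these variables. Hence, $z$ satisfies $\varphi$. ∎

## 3 Hardness of Dual Approximation on Planar Graphs

In this section, we encode closed sets as flows in a planar network.

**Theorem 1.** *There is a constant $\kappa>0$ such that it is NP-hard to distinguish instances of MFPMQ with $\mathrm{OPT}>0$ from instances whose only $m^\kappa$-relaxed flow is the zero flow. This holds even under all of the following restrictions:*

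- *The network is acyclic and planar, with $s$ and $t$ on the outer face.*
- *The maximum degree is three, and all capacities are at most $m$.*
- *All minimum quantities lie in $\{0,L\}$ for an integer $L$ that depends on the instance.*

In the proof, it is convenient to move all of the tolerance to the lower bounds. For an integer $\beta\ge1$, we call a real-valued $s$-$t$-flow *$\beta$-weak* if $f(r)\in\{0\}\cup[\lambda(r)/\beta,u(r)]$ for all arcs $r$. Dividing an $\alpha$-relaxed flow by $\alpha$ gives an $\alpha^2$-weak flow.

We set $L:=\beta+1$. An arc is *thin* if it has minimum quantity 0 and capacity 1.

**Observation 2.** *Consider a directed path whose arcs have minimum quantity $L$ and whose inner vertices are not terminals. Suppose that the only other arcs at each inner vertex are at most one incoming and at most one outgoing thin arc. Then a $\beta$-weak flow is either positive on all arcs of the path or zero on all of them.*

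Indeed, the flows on consecutive arcs differ by at most 1, while a positive flow on the path is at least $L/\beta>1$. Such a path can be crossed by any number of thin paths, and hence by an arbitrarily large total flow, without losing its state. In turn, a path of small capacity can divert only a small part of the flow that crosses it.

We first use this crossing in a construction with two nonzero minimum quantities.

**Lemma 2.** *Let $H$ be a partitioned graph with $N$ vertices and $q$ classes, and let $W:=4\beta LN^2$. In time polynomial in $N$ and $\beta$, one can construct an acyclic planar network, with $s$ and $t$ on the outer face, minimum quantities in $\{0,L,W+L\}$, and capacities at most $W+L$, that has the following properties:*

1. *If $H$ has a closed set of width one, there is a feasible flow of value $q(W+L)$.*
2. *If there is a nonzero $\beta$-weak flow, then $H$ has a closed set of width at most $2\beta$.*

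*Proof.* Number the vertices of $H$ as $1,\dots,N$ so that $C_1,\dots,C_q$ are consecutive intervals. Each vertex $x$ of $H$ is represented by a column and a row.

*Columns.* Column $x$ is an $s$-$t$-path that runs upward along the vertical line with abscissa $x$. Its inner vertices are the places where it meets the rows, as described below. It passes row $x$ on a single arc $r_x$, the *switch arc*, with $\lambda(r_x)=u(r_x)=W+L$. Every other arc of the column has minimum quantity $L$ and capacity $L+1$.

*Blocks.* A block is specified by a possibly empty interval $I$ of columns and a set $\Lambda\subseteq I\cup\{0\}$ of labels. It has an entry vertex to the left of $I$ and an exit vertex to the right of $I$. For each label $y\in\Lambda$, it contains a *bundle* of $W$ *strands*. A strand is a path from the entry to the exit that crosses the columns of $I$ from left to right. The strands are internally disjoint and drawn one above the other, with the strands of each bundle consecutive.

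A strand with label $y$ crosses each column $j\ne y$ in a single common vertex. If $y\ne0$, the strand enters column $y$ at one vertex, follows one column arc, and leaves from the next vertex (Figure 1). All strand arcs that are not column arcs are thin.

```
            ^                        ^
            |                        o----->
      ----->o----->                  ^
            ^                  ----->o
            |                        ^
       column j ≠ y               column y
```

**Fig. 1.** The two ways in which a strand with label $y$ crosses a column.

*Rows.* The rows occupy disjoint horizontal strips in the order $1,\dots,N$. Row $x$ is a chain of pieces in which the last vertex of each piece is the first vertex of the next. The classes $C_i$, $i=1,\dots,q$, contribute the following pieces from left to right:

- If $x\notin C_i$, there is one block with $I=C_i$. Its labels are the neighbors of $x$ in $C_i$.
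- If $x\in C_i$, there is a block with $I=\{j\in C_i:j<x\}$, then the switch arc $r_x$, and then a block with $I=\{j\in C_i:j>x\}$. Both blocks have $\Lambda=\{0\}$.

For each class $C_i$, we add a vertex $s_i$, the arc $(s,s_i)$, and arcs from $s_i$ to the first vertices of the rows $x\in C_i$. The last vertex of every row has an arc to $t$. All these arcs have minimum quantity 0 and capacity $W$.

Place the vertices $s_i$ to the left of their rows, $s$ in the lower left corner, and $t$ in the upper right corner. This gives a planar drawing with $s$ and $t$ on the outer face. The head of each arc lies either strictly to the right of its tail or directly above it, so the network is acyclic.

First suppose that $Z$ is closed of width one. For each $x\in Z$, send $L$ units along column $x$ and $W$ units from $s$ through row $x$ to $t$. In each block of that row, use the bundle whose label is 0 or belongs to $Z$, with one unit per strand. This bundle exists because $Z$ is closed.

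The switch arcs of $Z$ then carry $W+L$. The other arcs of the columns in $Z$ carry $L$ or $L+1$, since each of them lies on at most one strand. The remaining columns carry nothing, and each arc $(s,s_i)$ carries $W$. The flow is therefore feasible and has value $q(W+L)$.

Conversely, let $f$ be a nonzero $\beta$-weak flow, and define $Z:=\{x:f(r_x)>0\}$. We proceed in five steps.

*(a) If an arc of column $y$ carries flow, then $y\in Z$.* Observation 2 applies to the part of the column below $r_y$ and to the part above it. So the column carries flow on $r_y$, into the tail of $r_y$, or out of the head of $r_y$. Since $r_y$ is the only arc leaving its tail and the only arc entering its head, $f(r_y)>0$ in each case.

*(b) $Z$ is nonempty.* As the network is acyclic, $f$ is positive on some $s$-$t$-path. Every $s$-$t$-path contains a column arc, because a path that stays within one row must use its switch arc. Now apply (a).

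*(c) If $x\in Z$, every block of row $x$ receives more than $2LN^2$ units from its entry vertex.* Consider a bundle and a column $j$ that it crosses. Their common vertices are consecutive on the column. One column arc enters this vertex set and one leaves it, and both carry between 0 and $L+1\le2L$ units. By flow conservation,
$$\text{the total flow of a bundle changes by at most }2L\text{ at each column it crosses.}\tag{3}$$

A block has at most $N$ bundles, so its inflow and outflow differ by at most $2LN|I|$. Where two blocks meet, the outflow of the first equals the inflow of the second. The outflow of the block before $r_x$ and the inflow of the block after $r_x$ are both at least $f(r_x)-2L$. The blocks of the row cross $N-1$ columns in total. Hence, the inflow of each block is at least
$$f(r_x)-2L-2LN(N-1)\ \ge\ \frac{W+L}{\beta}-2LN^2\ >\ 2LN^2.$$

*(d) $Z$ has width at most $2\beta$.* By (c), each row $x\in Z\cap C_i$ draws more than $2LN^2=W/(2\beta)$ units from $s_i$, and the arc $(s,s_i)$ has capacity $W$.

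*(e) $Z$ is closed.* Suppose that $x\in Z\setminus C_i$ has no neighbor in $Z\cap C_i$. Consider the block of row $x$ with $I=C_i$ and any of its labels $y$. By (a), column $y$ carries no flow. The strands of bundle $y$ enter that column at vertices whose only outgoing arc is a column arc, so the bundle brings no flow to column $y$. By (3), it receives at most $2LN$ units from the entry vertex. The whole block thus receives at most $2LN^2$ units, which contradicts (c). ∎

Next, we simulate the switch arcs using only the minimum quantity $L$.

**Lemma 3.** *Let $P\ge2$ be an integer and $Q:=PL$. There is an acyclic planar network with $\Theta(PQ)$ arcs, both terminals on the outer face, minimum quantities in $\{0,L\}$, and capacities at most $Q$ that has a feasible flow of value $Q$ and in which every $\beta$-weak flow has a value in $\{0\}\cup[Q/\beta,Q]$.*

*Proof.* Take disjoint paths $\Pi_i=(v_{i,0},\dots,v_{i,2Q+1})$ for $i=1,\dots,P$, whose arcs have minimum quantity $L$ and capacity $Q$. For $i<P$ and $1\le j\le Q$, add the thin arcs
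$$(v_{i,j},\,v_{i+1,0})\qquad\text{and}\qquad(v_{i,2Q+1},\,v_{i+1,Q+j}).$$
The source is $v_{1,0}$ and the sink is $v_{P,2Q+1}$. Drawing $v_{i,j}$ at the point $(i,j)$ with straight arcs shows that the network is acyclic and planar, with both terminals on the outer face.

For each $i<P$, put one unit on $(P-i)L$ of the thin arcs entering $v_{i+1,0}$ and on $iL$ of the thin arcs leaving $v_{i,2Q+1}$. If $Q$ units enter $\Pi_1$, the flow on $\Pi_i$ falls from $(P-i+1)L$ to $L$ and then rises to $iL$. This is a feasible flow of value $Q$.

Now let $f$ be $\beta$-weak. Its value is the flow on the first arc of $\Pi_1$, and so it is at most $Q$. Suppose that the value is positive. By Observation 2, $f$ is positive on all of $\Pi_1$. If $f$ is positive on $\Pi_i$ for some $i<P$, then flow reaches some vertex $v_{i+1,Q+j}$, whose only outgoing arc lies on $\Pi_{i+1}$. By Observation 2 again, $f$ is positive on all of $\Pi_{i+1}$.

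Hence, each of the $P$ arcs $(v_{i,Q},v_{i,Q+1})$ carries at least $L/\beta$. These are the only arcs between $\{v_{i,j}:j\le Q\}$ and its complement, so the value is at least $Q/\beta$. ∎

*Proof of Theorem 1.* Given a 3-CNF formula $\varphi$ with $n\ge2$ variables, let $\beta:=n^2$. Apply Lemma 1 with $k:=2\beta$, and then Lemma 2. Replace each switch arc by the network of Lemma 3 with $P:=4\beta N^2+1$, so that $Q=W+L$.

In the resulting drawing, the incoming arcs of each vertex are consecutive in the cyclic order around it. We can therefore replace each vertex by a binary in-tree and a binary out-tree whose roots are joined by an arc, without creating crossings or directed cycles. For $s$ we use only the out-tree and for $t$ only the in-tree, and their roots become the terminals. The new arcs get minimum quantity 0 and capacity $qQ$.

The maximum degree is now three. All capacities are at most $qQ\le NQ\le m$, since each of the $N$ networks from Lemma 3 has more than $Q$ arcs.

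If $\varphi$ is satisfiable, Lemma 2 provides a feasible flow of value $qQ$. By acyclicity, at most $qQ$ units pass through any vertex, so this flow extends to the final network.

Conversely, a nonzero $n$-relaxed flow in the final network, divided by $n$, is a $\beta$-weak flow of positive value. By Lemma 3, it induces such a flow in the network of Lemma 2. Then $H$ has a closed set of width at most $k$, and $\varphi$ is satisfiable.

The construction takes polynomial time, and $m\le n^{d}$ for an absolute constant $d$. For $\kappa:=1/d$, every $m^\kappa$-relaxed flow is $n$-relaxed, which completes the proof. ∎

Note that feasible flows are integral, so the minimum quantities $\{0,L\}$ in Theorem 1 can be replaced by $\{1,L\}$. Since all numbers are at most $m$, the theorem also excludes pseudo-polynomial time algorithms unless P = NP.

## 4 A Dynamic Programming Scheme for Graphs of Bounded Treewidth

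We now show that an arbitrarily small tolerance suffices if the treewidth is at most a constant $w$. We first treat a more general circulation problem.

Let $G=(V,R)$ be a loopless directed graph with $m$ arcs, and let $U$ be a positive integer. Each arc has a cost function $c_r:\{0,\dots,U\}\to\mathbb Q\cup\{\infty\}$. We assume only that $c_r$ can be evaluated, and minimized over any given interval, in polynomial time. The cost of an assignment $g$ of integers to some of the arcs is $c(g):=\sum_r c_r(g(r))$.

For a function $f$ on a subset of the arcs, extended by zero, let $\partial f(v):=f(\delta^+(v))-f(\delta^-(v))$. Vectors indexed by a set $B\subseteq V$ are also extended by zero.

We use Hoffman's theorem (cf. [1]) in the following form. Let $\ell\le\ell'$ be real bounds on the arcs, and let $d\in\mathbb R^V$ satisfy $d(V)=0$. A function $f$ with $\ell\le f\le\ell'$ and $\partial f=d$ exists if and only if
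$$d(X)\le\ell'(\delta^+(X))-\ell(\delta^-(X))\qquad\text{for all }X\subseteq V.\tag{4}$$
Such a function can be found by a maximum flow computation, and it can be chosen integral if the data are integral.

For $0<\theta\le\frac12$, we call two vectors $b,b'\in\mathbb R^B$ *$\theta$-close* if
$$|b(Y)-b'(Y)|\le\theta\cdot\min\{|b(Y)|,|b'(Y)|\}\qquad\text{for all }Y\subseteq B.$$
This relation is symmetric. We put $\rho:=1+2\theta$.

**Lemma 4.** *Let $f\ge0$ satisfy $\partial f=b\in\mathbb R^B$, and let $b'\in\mathbb R^B$ be $\theta$-close to $b$. Then there is an $f'$ with $\partial f'=b'$ and $f/\rho\le f'\le\rho f$.*

*Proof.* Since $b(B)=0$, closeness gives $b'(B)=0$. For every $X\subseteq V$, we have
$$(b'-b)(X)\le\theta\,|b(X\cap B)|=\theta\,\big|f(\delta^+(X))-f(\delta^-(X))\big|\le\theta f(\delta^+(X))+\theta f(\delta^-(X)).$$
This is (4) for $d=b'-b$, $\ell=-\theta f$, and $\ell'=\theta f$. Adding the resulting function to $f$ gives an $f'$ with $\partial f'=b'$ and $(1-\theta)f\le f'\le(1+\theta)f$. Finally, $1-\theta\ge1/\rho$ holds because $\theta\le\frac12$. ∎

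Rounding the coordinates of $b$ one by one does not produce a close vector, since a sum $b(Y)$ may be much smaller than its terms. We instead round in a basis that depends on $b$.

**Lemma 5.** *Let $k=|B|$ be bounded by a constant, and let $M\ge1$. In time polynomial in $\log M$ and $1/\theta$, one can compute a set $\mathcal N\subseteq\mathbb Q^B$ of size $\mathcal O\big((\log(2M)/\theta)^k\big)$ with the following property: every $b\in\mathbb Z^B$ with $|b(Y)|\le M$ for all $Y\subseteq B$ is $\theta$-close to a member of $\mathcal N$.*

*Proof.* For $k=0$, take $\mathcal N=\{0\}$. Otherwise, let $\gamma:=\theta/(2k\cdot k!)$ and
$$K:=\{a\cdot2^j:\ a,j\in\mathbb Z,\ |a|\le2/\gamma,\ 0\le j\le\log_2M\}.$$
Truncating the binary expansion shows that every integer $z$ with $|z|\le M$ is within $\gamma|z|$ of an element of $K$.

For all sets $Y_1,\dots,Y_k\subseteq B$ with linearly independent incidence vectors and all $z_1,\dots,z_k\in K$, put the unique solution $b'$ of the system $b'(Y_i)=z_i$, $i=1,\dots,k$, into $\mathcal N$. This gives at most $2^{k^2}|K|^k$ vectors.

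Given $b$, scan the subsets $Y\subseteq B$ in nondecreasing order of $|b(Y)|$. Keep a set whenever its incidence vector is linearly independent of those kept before. This produces a basis $Y_1,\dots,Y_k$. Choose $b'\in\mathcal N$ such that $|b(Y_i)-b'(Y_i)|\le\gamma|b(Y_i)|$ for all $i$.

For any $Y\subseteq B$, write $\mathbf 1_Y=\sum_i\mu_i\mathbf 1_{Y_i}$. By the choice of the basis, $\mu_i\ne0$ implies $|b(Y_i)|\le|b(Y)|$. By Cramer's rule, $|\mu_i|\le k!$. Therefore,
$$|b(Y)-b'(Y)|\le k\cdot k!\cdot\gamma\,|b(Y)|=\tfrac\theta2\,|b(Y)|.$$
In particular, $|b'(Y)|\ge\frac12|b(Y)|$, so the difference is also at most $\theta|b'(Y)|$. ∎

The dynamic program runs on a rooted binary tree whose leaves are the arcs of $G$. For a node $\tau$, let $R_\tau$ be the set of arcs below it, and let $B_\tau$ be the set of vertices incident with both $R_\tau$ and $R\setminus R_\tau$.

We can ensure that $|B_\tau|\le w+1$ for all $\tau$. To do so, compute a rooted tree decomposition of width at most $w$ [4], and attach each arc as a leaf to a bag containing its ends. Then discard subtrees without arcs, make the tree binary by duplicating bags, and suppress nodes with one child. Every $B_\tau$ is contained in a bag.

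Let $\mathcal N_\tau$ be the set from Lemma 5 for $B_\tau$ and $M:=mU$. Let $h\le m-1$ be the height of $\tau$, where leaves have height zero. We call $g:R_\tau\to\{0,\dots,U\}$ *admissible for $b\in\mathcal N_\tau$* if there is a function $f$ on $R_\tau$ with
$$\partial f=b\qquad\text{and}\qquad g/\rho^{2h+1}\le f\le\rho^{2h+1}g.\tag{5}$$
Admissibility can be tested by one maximum flow computation.

**Algorithm 3 (Circulations with General Arc Costs).**

INPUT: A directed graph of treewidth at most $w$, cost functions $c_r$ as above, and a rational $\eta\in(0,1]$.

OUTPUT: An assignment $g:R\to\{0,\dots,U\}$ and a circulation $f$.

METHOD: Set $\theta:=\eta/(8m)$ and process the tree from the leaves to the root. For each node $\tau$ and each $b\in\mathcal N_\tau$, store a cheapest candidate that is admissible for $b$, if there is one. At a leaf, the candidates are all values in $\{0,\dots,U\}$. At an inner node, they are all unions of an assignment stored at the first child with one stored at the second child. Return the assignment $g$ stored at the root, where $\mathcal N_\tau=\{0\}$, together with a function $f$ satisfying (5).

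For the analysis, let $f^*:R\to\{0,\dots,U\}$ be an integral circulation of minimum cost. The vector $b^*_\tau:=\partial(f^*|_{R_\tau})$ is integral and vanishes outside $B_\tau$, and its subset sums are at most $mU$ in absolute value. By Lemma 5, we can fix a vector $b_\tau\in\mathcal N_\tau$ that is $\theta$-close to $b_\tau^*$.

**Lemma 6.** *For every node $\tau$, Algorithm 3 stores an assignment for $b_\tau$, and its cost is at most $c(f^*|_{R_\tau})$.*

*Proof.* At a leaf, $f^*|_{R_\tau}$ itself is a candidate, and it is admissible for $b_\tau$ by Lemma 4.

Let $\tau$ have height $h\ge1$ and children $\tau_1,\tau_2$. By induction, an assignment $g_i$ of cost at most $c(f^*|_{R_{\tau_i}})$ is stored for $b_{\tau_i}$, where $i=1,2$. By (5), some function $f_i$ with $\partial f_i=b_{\tau_i}$ lies within a factor of $\rho^{2h-1}$ of $g_i$ on every arc. Lemma 4 turns it into a function $f_i'$ with $\partial f_i'=b^*_{\tau_i}$ that lies within a factor of $\rho^{2h}$ of $g_i$.

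The union $f'$ of $f_1'$ and $f_2'$ satisfies $\partial f'=b^*_{\tau_1}+b^*_{\tau_2}=b^*_\tau$. Applying Lemma 4 to $f'$ shows that the candidate $g_1\cup g_2$ is admissible for $b_\tau$. Its cost is at most $c(f^*|_{R_\tau})$. ∎

At the root, the factor in (5) is at most $\rho^{2m}\le e^{\eta/2}\le1+\eta$.

It remains to bound the running time. At a leaf, $b$ determines the flow on the single arc, so the admissible values form an interval, over which we minimize $c_r$. At an inner node, we perform at most $|\mathcal N_\tau|\,|\mathcal N_{\tau_1}|\,|\mathcal N_{\tau_2}|$ admissibility tests, and each of these three sets has size $\mathcal O\big((m\log(2mU)/\eta)^{w+1}\big)$. The tree has $2m-1$ nodes, and all numbers have polynomial encoding length. We have thus shown:

**Theorem 4.** *For fixed $w$ and cost functions as above, Algorithm 3 runs in time polynomial in the encoding length and $1/\eta$. It returns an assignment $g$ with $c(g)\le c(f^*)$ and a circulation $f$ with $g/(1+\eta)\le f\le(1+\eta)g$.*

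We now apply this to MFPMQ and restore integrality.

**Theorem 5.** *For instances of MFPMQ of treewidth at most a constant $w$ and for $\varepsilon\in(0,1)$, the following integral $s$-$t$-flows can be computed in time polynomial in the encoding length and $1/\varepsilon$:*

1. *a flow of value at least $\mathrm{OPT}$ with $f(r)\in\{0\}\cup[\lambda(r),(1+\varepsilon)u(r)]$ for all $r\in R$;*
2. *a flow of value at least $(1-\varepsilon)\mathrm{OPT}$ with $f(r)\in\{0\}\cup[(1-\varepsilon)\lambda(r),u(r)]$ for all $r\in R$.*

*Proof.* Delete all loops and add a return arc $r_0=(t,s)$, which raises the treewidth by at most one. Let $U:=1+u(R)$ and $c_{r_0}(z):=-z$. For $r\in R$, let $c_r$ be zero on $\{0\}\cup[\lambda(r),u(r)]$ and infinite elsewhere. Apply Theorem 4 with $\eta:=\varepsilon/(3(m+2))$. The resulting assignment satisfies $g(r_0)\ge\mathrm{OPT}$ and $g(r)\in\{0\}\cup[\lambda(r),u(r)]$ for all $r\in R$.

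It suffices to find an integral circulation for each of the two pairs of bounds
$$(\ell,\ell')=\big(g,\ \lfloor(1+\varepsilon)g\rfloor\big)\qquad\text{and}\qquad(\ell,\ell')=\big(\lceil(1-\varepsilon)g\rceil,\ g\big).$$
We check (4) with $d=0$. Let $X\subseteq V$, $A:=g(\delta^-(X))$, and $A':=g(\delta^+(X))$. If $A\le A'$, then (4) holds for both pairs because $\ell\le g\le\ell'$.

Otherwise, $A-A'\ge1$ by integrality. The circulation from Theorem 4 shows that $A\le(1+\eta)^2A'\le(1+3\eta)A'$. Consequently,
$$\varepsilon A'=3\eta(m+2)A'\ \ge\ (m+2)(A-A')\ \ge\ (A-A')+(m+1).$$
Rounding changes a sum over arcs by at most $m+1$. For the first pair, we obtain
$$\ell'(\delta^+(X))\ge(1+\varepsilon)A'-(m+1)\ge A=\ell(\delta^-(X)),$$
and for the second pair,
$$\ell(\delta^-(X))\le(1-\varepsilon)A+(m+1)\le A-\varepsilon A'+(m+1)\le A'=\ell'(\delta^+(X)).$$
Thus, both circulations exist and can be found by maximum flow computations. ∎

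The same proof covers the minimum cost problem of [12], with nonnegative linear costs and a prescribed flow value $F$. We use these costs on the allowed values of each arc and allow only the value $F$ on $r_0$, at cost zero. If the instance is feasible, the second flow costs no more than the optimum and has a value in $[(1-\varepsilon)F,F]$. It respects all capacities and meets the minimum quantities up to a factor of $1-\varepsilon$.

Also note that the first flow in Theorem 5 is feasible, and hence optimal, if $\varepsilon<1/\max_r u(r)$. By the result of [5], the degree of the polynomial must therefore depend on $w$ unless FPT = W[1].

## 5 Dual Approximation on General Graphs and Closed Graph Classes

We finally show that a polynomial violation factor, as required by Theorem 1, can always be achieved, and then combine our results.

**Theorem 6.** *MFPMQ has an $m$-dual approximation on general graphs.*

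*Proof.* For $r\in A\subseteq R$, a *witness for $r$ in $A$* is an $s$-$t$-flow $f\le u$ of nonnegative value that vanishes outside $A$ and satisfies $f(r)\ge\lambda(r)$. The other minimum quantities are ignored. Finding a witness of maximum value is an ordinary flow problem with lower bounds, and the solution can be chosen integral.

Start with $A:=R$, and delete arcs without a witness until every remaining arc has one. For each remaining arc $r$, let $f_r$ be an integral witness of maximum value in the final set $A$. Return $f:=\sum_{r\in A}f_r$. This flow vanishes outside $A$ and satisfies $\lambda(r)\le f(r)\le m\,u(r)$ on $A$.

An optimal flow is a witness for all arcs in its support, so none of them is ever deleted. If $\mathrm{OPT}>0$, this support contains an arc $r$, and $f_r$ has value at least OPT. All summands have nonnegative value, so the value of $f$ is at least OPT in every case. ∎

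A graph $G'$ is a *topological minor* of $G$ if $G$ contains a subdivision of $G'$ as a subgraph. Every minor-closed class is closed under topological minors.

**Theorem 7.** *Let $\mathcal G$ be a class of graphs closed under topological minors, and let $\kappa$ be the constant from Theorem 1.*

1. *If $\mathcal G$ has bounded treewidth, then MFPMQ on $\mathcal G$ has a $(1+\varepsilon)$-dual approximation for every $\varepsilon>0$, with a running time polynomial in the encoding length and $1/\varepsilon$.*
2. *Otherwise, MFPMQ on $\mathcal G$ has an $m$-dual approximation but, unless P = NP, no $m^\kappa$-dual approximation. Under the same assumption, not even a pseudo-polynomial time algorithm can find a nonzero $m^\kappa$-relaxed flow in all instances on $\mathcal G$ with $\mathrm{OPT}>0$.*

*Proof.* The algorithms are given by Theorems 5 and 6. Suppose that $\mathcal G$ has unbounded treewidth. By a theorem of Robertson and Seymour [16], the graphs that exclude a fixed planar graph as a minor have bounded treewidth. Hence, every planar graph is a minor of some member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor (cf. [6]). So $\mathcal G$ contains all planar graphs of maximum degree at most three, and Theorem 1 applies. ∎

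## Bibliography

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin: *Network Flows.* Prentice Hall (1993).

[2] L. Barto and M. Kozik: *Combinatorial gap theorem and reductions between promise CSPs.* In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)* (2022).

[3] D. Bienstock and G. Muñoz: *LP formulations for polynomial optimization problems.* SIAM Journal on Optimization 28(2): pp. 1121–1150 (2018).

[4] H. L. Bodlaender: *A linear-time algorithm for finding tree-decompositions of small treewidth.* SIAM Journal on Computing 25(6): pp. 1305–1317 (1996).

[5] H. L. Bodlaender, G. Cornelissen, and M. van der Wegen: *Problems hard for treewidth but easy for stable gonality.* In: *Proceedings of the 48th International Workshop on Graph-Theoretic Concepts in Computer Science (WG)* (2022).

[6] R. Diestel: *Graph Theory.* 5th edition, Springer (2017).

[7] I. Dinur and S. Safra: *On the hardness of approximating label-cover.* Information Processing Letters 89(5): pp. 247–254 (2004).

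[8] M. Eleyat, D. Haugland, M. L. Hetland, and L. Natvig: *Parallel algorithms for the maximum flow problem with minimum lot sizes.* In: *Operations Research Proceedings 2011.* Springer (2012).

[9] V. Guruswami, B. Lin, X. Ren, and X. Zheng: *On the approximability of parameterized minimum monotone satisfying assignment.* arXiv:2607.06852 (2026).

[10] D. Haugland, M. Eleyat, and M. L. Hetland: *The maximum flow problem with minimum lot sizes.* In: *Proceedings of the 2nd International Conference on Computational Logistics (ICCL)*, volume 6971 of *LNCS*, pp. 170–182 (2011).

[11] D. S. Hochbaum and D. B. Shmoys: *Using dual approximation algorithms for scheduling problems: theoretical and practical results.* Journal of the ACM 34(1): pp. 144–162 (1987).

[12] S. O. Krumke and C. Thielen: *Minimum cost flows with minimum quantities.* Information Processing Letters 111(11): pp. 533–537 (2011).

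[13] S. O. Krumke and C. Thielen: *Erratum to "Minimum cost flows with minimum quantities".* Information Processing Letters 112(13): pp. 523–524 (2012).

[14] M. Lampis: *Parameterized approximation schemes using graph widths.* In: *Proceedings of the 41st International Colloquium on Automata, Languages, and Programming (ICALP)* (2014).

[15] D. Marx: *Completely inapproximable monotone and antimonotone parameterized problems.* Journal of Computer and System Sciences 79(1): pp. 144–151 (2013).

[16] N. Robertson and P. D. Seymour: *Graph minors. V. Excluding a planar graph.* Journal of Combinatorial Theory, Series B 41(1): pp. 92–114 (1986).

[17] A. Sieber: *On the complexity and approximability of optimization problems with minimum quantity constraints.* PhD thesis, Technische Universität Kaiserslautern (2020).

[18] C. Thielen and S. Westphal: *Complexity and approximability of the maximum flow problem with minimum quantities.* Networks 62(2): pp. 125–131 (2013).
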